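# Pulling a Gaussian Mixture Apart: Sharp Exponents for the Local Speed-Up of EM under a Common Covariance

Claude

*Autonomous unpublished manuscript*

**The expectation-maximization (EM) algorithm for gaussian mixtures is known to become superlinear in the limit of vanishing overlap. This limit does not say what a finite increase in separation gains, or whether it gains anything. We multiply all the means by $s>1$ and compare the large-sample local convergence rates $r$ at the true solution before and after. The algorithm estimates the weights, the means, and a separate covariance for each component. If the true components share a covariance, the speed $\log(1/r)$ always increases, and it is multiplied by at least $s^2/60$, whatever the dimension, the weights, and the number of components. While EM is slow, the gain is much larger: the relaxation time $\tau=1/(1-r)$ falls to at most $C(1+\tau/s^8)$, where $C$ depends only on a lower bound for the weights. The exponents 2 and 8 are both optimal. Two components give the exponent 10, but three on a thin triangle give 8. With unequal variances, pulling two components apart can reduce their overlap and yet slow EM by an arbitrarily large factor.**

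## 1 Introduction

The EM algorithm converges linearly, at a rate equal to the largest fraction of missing information (Dempster, Laird, & Rubin, 1977). For mixtures, it has long been observed to be slow when the components overlap heavily (Redner & Walker, 1984). Building on Xu and Jordan (1996), Ma, Xu, and Jordan (2000) proved that, under regularity conditions, the rate is $o(e^{0.5-\varepsilon})$ as an average overlap $e$ of the gaussians tends to zero. Ma and Xu (2005) extended the analysis to a class of exponential families.

Later work gives nonasymptotic guarantees above a separation threshold (Balakrishnan, Wainwright, & Yu, 2017; Kwon & Caramanis, 2020; Segol & Nadler, 2021). For unknown weights and an unknown common covariance, Bing, Kong, and Li (2025) obtain a contraction factor exponentially small in the least squared separation. Their threshold is logarithmic in the largest separation and the inverse of the smallest weight. Below such thresholds, detailed results concern special models, notably the symmetric pair of gaussians (Daskalakis, Tzamos, & Zampetakis, 2017; Wu & Zhou, 2021).

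These results bound the rate at one mixture. They do not compare the rates at two points on the way to zero overlap. Suppose that EM has rate 0.999 on some mixture and that the separation is doubled. Must EM become faster, and by how much? To our knowledge, this question has not been studied.

If only the weights are estimated, monotonicity follows from the data-processing inequality when the covariances are equal. Klartag and Ordentlich (2024) study the strength of that inequality under gaussian noise, which concerns the best determined function of the label. The rate of EM is set by the worst determined direction. Moreover, once means and covariances are estimated, noise reduces both the observed and the complete information, and the rate depends on their ratio.

In this article, we answer the question for mixtures whose true components share a covariance, with no separation assumption. We find the optimal exponent of the speed-up over all such mixtures, which is 2, and the optimal exponent while EM is slow and the weights are bounded below, which is 8. We also show that no such law holds for unequal variances.

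Section 2 describes the algorithm and its rate. Section 3 states the theorems. Section 4 gives the lemmas, section 5 the proofs, and section 6 our conclusions.

## 2 The EM Algorithm and Its Local Rate

Consider the mixture

$$P(x)=\sum_{j=1}^K\alpha_jP_j(x),\qquad P_j=N(m_j,\Sigma_j),\qquad x\in\mathbb R^d,$$

with $K\ge2$ distinct components and positive weights. Write $\Theta=(\alpha_j,m_j,\Sigma_j)_{j\le K}$, and let $h_j=\alpha_jP_j/P$ be the posterior probabilities. In the large-sample limit, the EM update is

$$\alpha_j'=E\,h_j(X),\qquad m_j'=\frac{E[h_j(X)X]}{\alpha_j'},\qquad \Sigma_j'=\frac{E[h_j(X)(X-m_j')(X-m_j')^T]}{\alpha_j'}.$$

Here $h_j$ is computed at the current iterate, and $X$ follows the true mixture. The true parameter $\Theta$ is a fixed point. The **rate** $r(\Theta)$ is the spectral radius of the Jacobian of the update at this point. This Jacobian is the matrix whose norm is bounded by Ma et al. (2000).

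Let $J$ be the label of $X$, and put $\|F\|^2=E\,F(J,X)^2$ and $\bar F=E[F\mid X]$. Let $V$ be the space of functions $F(j,x)=F_j(x)$ for which each $F_j$ is a polynomial of degree at most two. Let $\Pi$ be the orthogonal projection onto $V$.

The Jacobian equals $I-I_c^{-1}I_o$, where $I_c$ and $I_o$ are the complete and observed Fisher information matrices (Dempster et al., 1977). The complete-data scores are exactly the elements $F\in V$ of mean zero, and the observed score corresponding to $F$ is $\bar F$. Hence

$$r=\max_{F\in V\setminus0}\frac{E\operatorname{Var}(F\mid X)}{\|F\|^2},\qquad 1-r=\min_{F\in V\setminus0}\frac{\|\bar F\|^2}{\|F\|^2}.\tag{2.1}$$

We have $0<r<1$. Indeed, $\bar F=0$ means that $\sum_j\alpha_jF_jP_j=0$. This forces $F=0$, because along a generic line the most slowly decaying nonzero term could not be canceled.

We define the **speed** and the **relaxation time** by

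$$v(\Theta)=\log\frac1{r(\Theta)},\qquad \tau(\Theta)=\frac1{1-r(\Theta)}.$$

The speed is proportional to the number of correct digits gained per iteration. When EM is slow, $v\sim1/\tau$. By equation 2.1, these quantities are invariant under invertible affine maps of $x$.

## 3 The Main Theorems

The overlaps of Ma et al. (2000) are

$$e_{ij}=E[h_ih_j]\quad(i\ne j),\qquad e_{jj}=E[h_j(1-h_j)]=\sum_{i\ne j}e_{ij},\qquad e(\Theta)=\max_{i,j}e_{ij}.$$

We also use the relative overlap $\bar e(\Theta)=\max_je_{jj}/\alpha_j$.

The simplest way to separate the components is the **dilation**

$$s\Theta=(\alpha_j,\,sm_j,\,\Sigma_j)_{j\le K},\qquad s>1.$$

By affine invariance, it is equivalent to keeping the means and dividing every covariance by $s^2$. We consider two conditions on the true parameter:

**Condition A:** $\Sigma_1=\dots=\Sigma_K$.

**Condition B:** $\alpha_j\ge\alpha$ for all $j$, where $\alpha>0$.

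The algorithm is not told that condition A holds, and it still fits $K$ separate covariances. Condition B is condition 1 of Ma et al. (2000).

**Theorem 1.** *Suppose that $\Theta$ satisfies condition A, and write $v=v(\Theta)$. For every $s>1$:*

*(i) $\tau(s\Theta)-1\le s^{-2}(\tau(\Theta)-1)$. In particular, $r(s\Theta)<r(\Theta)$.*

*(ii) If $v\ge1$, then $v(s\Theta)\ge s^2(v-3\log v-5)$.*

*(iii) $v(s\Theta)\ge s^2v/60$, that is, $r(s\Theta)\le r(\Theta)^{s^2/60}$.*

*(iv) $v(st\Theta)/v(t\Theta)\to s^2$ as $t\to\infty$.*

Thus the rate at one separation bounds the rate at every larger one, with no knowledge of $K$, $d$, the weights, or the means. By part iv, neither the exponent 2 in part iii nor the leading term $s^2v$ in part ii can be improved.

The mixtures in part iv are already fast. For slow mixtures, a much stronger law holds.

**Theorem 2.** *Suppose that $\Theta$ satisfies conditions A and B. There is a constant $C$, depending only on $\alpha$, such that for every $s>1$,*

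$$C^{-1}s^{-(6K-2)}\,\tau(\Theta)\ \le\ \tau(s\Theta)\ \le\ C\left(1+s^{-8}\,\tau(\Theta)\right).\tag{3.1}$$

*Neither exponent can be improved. For equal weights and identity covariance:*

*(i) If the means are $0,a,\dots,(K-1)a$ on the line, with $0<a\le1$, then $\tau\asymp a^{-(6K-2)}$.*

*(ii) If the means are $(0,0)$, $(a,h)$, $(-a,h)$ in the plane, with $0<a\le1$ and $a^2\le h\le a^{3/2}$, then $\tau\asymp h^{-8}$.*

*Here $\asymp$ denotes equality up to factors depending only on $K$.*

For two nearby components, part i gives $\tau\asymp a^{-10}$, and one might expect larger mixtures to respond at least as strongly to dilation. Part ii shows that they need not. Taking $h=a^{3/2}$ gives

$$\tau(s\Theta)\asymp s^{-8}a^{-12}\qquad\text{for }1\le s\le a^{-1/2}.$$

Letting $a\to0$ and then $s\to\infty$ rules out any exponent above 8 in equation 3.1.

Our last theorem shows that condition A cannot be relaxed to approximate equality.

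**Theorem 3.** *Let $\mu_*=(6\sqrt6-9)^{1/4}$, fix $s>1$, and let $\Theta_\epsilon$ be the mixture*

$$\tfrac12N(0,1)+\tfrac12N(\epsilon\mu_*/s,\ 1-\epsilon^2).$$

*Then $e(s\Theta_\epsilon)<e(\Theta_\epsilon)$ for all small $\epsilon>0$, but $v(s\Theta_\epsilon)/v(\Theta_\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$.*

## 4 Lemmas

Throughout, $z$ and $z'$ are independent standard gaussian vectors, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\mathrm{He}_\beta$ are the Hermite polynomials. Under condition A, we take $\Sigma_j=I$. We write $\sigma=(1-s^{-2})^{1/2}$.

We begin with a dual form of equation 2.1.

**Lemma 1.** *With $g$ ranging over square-integrable functions of $X$ alone,*

$$\tau=\max_{F\in V,\ \|F\|=1}\ \min_{\Pi g=F}\|g\|^2,\qquad \tau-1=\max_{F\in V,\ \|F\|=1}\ \min_{\Pi g=F}\|g-F\|^2.$$

**Proof.** The operator $BF=\Pi\bar F$ on $V$ is symmetric, with smallest eigenvalue $1/\tau$. The function $g_0=E[B^{-1}F\mid X]$ satisfies $\Pi g_0=F$ and $\|g_0\|^2=\langle F,B^{-1}F\rangle$. For any other admissible $g$, we have $\langle g-g_0,g_0\rangle=\langle g-g_0,B^{-1}F\rangle=0$, so $g_0$ is the minimizer. This proves the first formula. The second follows from $\|g-F\|^2=\|g\|^2-\|F\|^2$. ∎

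**Lemma 2.** *Under condition A, $\tau(s\Theta)-1\le s^{-2}(\tau(\Theta)-1)$.*

**Proof.** Write all functions in terms of the label $j$ and the residual $z$, the observation minus its component mean. Then $V$, $\Pi$, and the norm are the same for $\Theta$ and $s\Theta$. The Ornstein–Uhlenbeck operator

$$(Uf)(j,z)=E_{z'}f(j,z/s+\sigma z')$$

multiplies Hermite polynomials of degree $n$ by $s^{-n}$, so it commutes with $\Pi$. It sends $g(m_j+z)$ to $\tilde g(sm_j+z)$, where

$$\tilde g(x)=E\,g(x/s+\sigma z').\tag{4.1}$$

Hence it sends functions of the observation under $\Theta$ to functions of the observation under $s\Theta$.

Let $F\in V$ have norm one, so that $\|U^{-1}F\|\le s^2$. Lemma 1 for $\Theta$ gives $g$ with $\Pi g=U^{-1}F$ and $\|g-\Pi g\|^2\le s^4(\tau(\Theta)-1)$. Then $\Pi Ug=F$. Since $g-\Pi g$ contains only Hermite degrees three and higher,

$$\|Ug-F\|^2\le s^{-6}\|g-\Pi g\|^2\le s^{-2}(\tau(\Theta)-1).$$

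Now apply lemma 1 to $s\Theta$. ∎

The next two lemmas serve the fast regime. The first is a routine consequence of hypercontractivity: a polynomial $q$ of degree at most two in a gaussian vector satisfies $\|q\|_{L^{2p}}\le(2p-1)\|q\|_{L^2}$ for $p\ge1$ (Nelson, 1973).

**Lemma 3.** *For every gaussian mixture, $\bar e\le r$. If $\bar e\le\exp(-L)$ with $L\ge2$, then $r\le2L^2\exp(2-L)$.*

**Proof.** Taking $F=1_{\{J=j\}}$ in equation 2.1 gives the first claim. For the second,

$$\operatorname{Var}(F\mid X)=\tfrac12\sum_{i\ne j}h_ih_j(F_i-F_j)^2\le2\sum_jh_j(1-h_j)F_j^2.$$

Let $E_j$ denote expectation under $P_j$, so that $E_j(1-h_j)\le\bar e$. Hölder's inequality and hypercontractivity give

$$E\operatorname{Var}(F\mid X)\le2\sum_j\alpha_jE_j[(1-h_j)F_j^2]\le2\,\bar e^{\,1-1/p}(2p-1)^2\|F\|^2.$$

Take $p=L/2$. ∎

**Lemma 4.** *Under condition A, if $\bar e(\Theta)\le\Phi(-b)/2$ with $b\ge0$, then*

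$$\bar e(s\Theta)\le2\Phi(-sb)\le\exp(-s^2b^2/2).$$

See the appendix for the proof. Tillich and Zémor (2004) used gaussian isoperimetry to obtain a law of this form for decoding errors. With arbitrary weights, we must also control the mass that a light component receives from heavy ones. We do so with a smoothed classifier, as in Cohen, Rosenfeld, and Kolter (2019).

The remaining lemmas serve the slow regime. Polynomial interpolation is a familiar tool for nearly coincident mixtures (e.g., Wu & Yang, 2020). Here it determines $\tau$ up to a constant factor, for every arrangement of the means.

The **jet** of a function at a point consists of its value and its first and second derivatives there. For a polynomial $Q$, let $|Q|_1$ be the sum of the absolute values of its coefficients.

**Definition 1.** *Let $W\subset\mathbb R^d$ be a finite set containing $0$. A smooth function* isolates $0$ in $W$ *if it has the jet of the constant $1$ at $0$ and zero jet at the other points of $W$. If $W$ has $K$ points, $A(W)$ is the least value of $|Q|_1$ over polynomials $Q$ of degree at most $3K-1$ that isolate $0$ in $W$.*

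Such polynomials exist: multiply $\prod_{w\in W\setminus0}(1-u\cdot w/|w|^2)^3$ by a suitable quadratic. Let $\mathbb B$ be the closed unit ball.

**Lemma 5.** *If $G$ is smooth and isolates $0$ in $W\cap\mathbb B$, then $A(W)\le C\|G\|_{C^{3K}(\mathbb B)}$, where $C$ depends only on $K$ and $d$.*

See the appendix for the proof, which is a Newton expansion in the spirit of Kergin (1980).

**Lemma 6.** *Assume conditions A and B, and let $W_j=\{m_i-m_j:1\le i\le K\}$. Then*

$$C^{-1}\max_jA(W_j)^2\le\tau(\Theta)\le C\max_jA(W_j)^2,$$

*where $C$ depends only on $K$, $d$, and $\alpha$.*

**Proof.** Write $\mathcal Sg(m)=E\,g(m+z)$. Since $\partial^\beta\mathcal Sg(m)=E[g(m+z)\mathrm{He}_\beta(z)]$, the equation $\Pi g=F$ holds exactly when $\mathcal Sg$ and $\mathcal SF_i$ have the same jet at $m_i$ for every $i$.

For the lower bound, apply lemma 1 to $F=1_{\{J=j\}}$. We obtain $g$ with $\Pi g=F$ and $\|g\|^2\le\alpha_j\tau$, so $E\,g(m_j+z)^2\le\tau$. The function

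$$G(u)=\mathcal Sg(m_j+u)=E\left[g(m_j+z)\exp(u\cdot z-|u|^2/2)\right]$$

isolates $0$ in $W_j$. The Cauchy–Schwarz inequality gives $\|G\|_{C^{3K}(\mathbb B)}\le C\sqrt\tau$, and lemma 5 applies.

For the upper bound, note that $\mathcal S$ commutes with derivatives and sends $\exp(-|x|^2/2)$ to $2^{-d/2}\exp(-|x|^2/4)$. It is therefore a bijection between the finite-dimensional spaces

$$\{Q(x)\exp(-|x|^2/2):\deg Q\le3K+1\}\quad\text{and}\quad\{Q(x)\exp(-|x|^2/4):\deg Q\le3K+1\}.$$

Let $F\in V$ have norm one. Choose quadratics $q_j$ such that $q_j(u)\exp(-|u|^2/4)$ and $\mathcal SF_j(m_j+u)$ have the same jet at $u=0$. Condition B gives $|q_j|_1\le C$. Let $Q_j$ attain $A(W_j)$, and define $g_j$ in the first space by

$$\mathcal Sg_j(u)=Q_j(u)q_j(u)\exp(-|u|^2/4).$$

Then $\sup|g_j|\le CA(W_j)$, and $g(x)=\sum_jg_j(x-m_j)$ satisfies $\Pi g=F$. Lemma 1 completes the proof. ∎

An isolating polynomial has no linear or quadratic terms, so dilation shrinks its nonconstant coefficients by at least $s^{-3}$. That would give the exponent 6 in theorem 2. To reach 8, we show that the cubic terms can always be removed, however large they are.

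**Lemma 7.** *Let $G_3$ be a cubic form and $R$ a polynomial of degree at most $n$, where $n\ge1$. Suppose that the Hessian of $G_3+R$ vanishes on a set $W$. Then there is a polynomial $R'$ of degree at most $3n$ that has the same jets on $W$ as $G_3+R$ and satisfies $|R'|_1\le C|R|_1$. The constant $C$ depends only on $n$ and $d$.*

**Proof.** If $R=0$, Euler's identity shows that $G_3$ has zero jets on $W$, and we take $R'=0$. Otherwise we scale so that $|R|_1=1$.

Write $G_3(u)=\frac16S(u,u,u)$ with $S$ symmetric and trilinear. Its Hessian at $u$ is $Hu=S(u,\cdot,\cdot)$. Regard $H$ as a linear map from $\mathbb R^d$ to the symmetric matrices with the Frobenius norm. Let $H^+$ be the truncated pseudoinverse that inverts the singular values greater than one and discards the others. The four operators

$$H^+,\qquad H^+H,\qquad HH^+,\qquad H(I-H^+H)$$

all have norm at most one. Define

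$$\xi(u)=H^+\left(Hu+\nabla^2R(u)\right),\qquad\zeta(u)=u-\xi(u).$$

Then $H\zeta=H(I-H^+H)u-HH^+\nabla^2R(u)$. Thus $\xi$, $\zeta$, and $H\zeta$ are polynomial maps of degree at most $n$, with coefficients bounded by a constant depending only on $n$ and $d$. Expanding $S$ at $u=\xi+\zeta$ gives

$$G_3(u)-G_3(\xi)=\tfrac12\xi^T(H\zeta)\xi+\tfrac12\zeta^T(H\zeta)\xi+\tfrac16\zeta^T(H\zeta)\zeta.$$

Therefore $R'=R+G_3-G_3\circ\xi$ has degree at most $3n$ and bounded coefficients. Finally, $\xi$ vanishes on $W$ by hypothesis. Since $G_3\circ\xi$ is a cubic form in $\xi$, it has zero jets on $W$. ∎

## 5 Proofs of the Theorems

**Proof of Theorem 1.** Part i is lemma 2. Since $1/(\tau-1)=\exp(v)-1\ge v$, it implies

$$v(s\Theta)\ge\log(1+s^2v).\tag{5.1}$$

Lemmas 3 and 4 show that if $r(\Theta)\le\Phi(-b)/2$ with $b\ge0$, and $2\le L\le s^2b^2/2$, then

$$v(s\Theta)\ge L-2\log L-2.7.\tag{5.2}$$

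*Part ii.* The right side is negative for $1\le v\le12$, so let $v>12$. Define $b>0$ by $\Phi(-b)=2\exp(-v)$, and put $\ell=b^2/2$. The standard bounds $\phi(b)/(1+b)\le\Phi(-b)\le\exp(-\ell)$ give first $\ell\le v$, hence $1+b\le2\sqrt v$, and then

$$\ell\ge v-\tfrac12\log v-\log(4\sqrt{2\pi})\ge v-\tfrac12\log v-2.31>2.$$

Apply equation 5.2 with $L=s^2\ell$. Since $2\log s^2\le2(s^2-1)$,

$$v(s\Theta)\ge s^2(\ell-2\log\ell-2.7)\ge s^2\left(v-\tfrac52\log v-5.01\right)\ge s^2(v-3\log v-5).$$

*Part iii.* For $v\ge19$, this follows from part ii. Let $v<19$, and put $y=s^2v$. If $y\le350$, equation 5.1 and concavity give

$$v(s\Theta)\ge y\,\frac{\log351}{350}\ge\frac y{60}.$$

If $y>350$, define $s_0\in(1,s)$ by $s_0^2=19/v$. Equation 5.1 gives $r(s_0\Theta)\le1/20<\Phi(-1.28)/2$. Apply equation 5.2 to the mixture $s_0\Theta$, with dilation $s/s_0$, $b=1.28$, and $L=y/24$. This is permitted because $(s/s_0)^2b^2/2=0.8192\,y/19\ge L>14$. For $L\ge14$, we have $L-2\log L-2.7\ge0.4L$, and $0.4L=y/60$.

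*Part iv.* Let $\Delta$ be the least distance between two means of $\Theta$. For the mixture $t\Theta$ and all $i\ne j$,

$$e_{ij}\le\int\sqrt{P_iP_j}\le\exp(-t^2\Delta^2/8).$$

For a closest pair $i,j$,

$$e_{jj}\ge\tfrac12\int\min(\alpha_iP_i,\alpha_jP_j)\ge\min(\alpha_i,\alpha_j)\,\Phi(-t\Delta/2).$$

By lemma 3, $v(t\Theta)/t^2\to\Delta^2/8$, and the claim follows. ∎

**Proof of Theorem 2.** We first remove the dependence on $d$. Split $X=(X',X'')$, where $X'$ is the projection onto the affine span of the means. Then $X''$ is standard gaussian and independent of $(J,X')$. Expand $F\in V$ as $\sum_\beta F^{(\beta)}(J,X')\mathrm{He}_\beta(X'')$, where $F^{(\beta)}$ has degree at most $2-|\beta|$. Both $\|F\|^2$ and $\|\bar F\|^2$ split over $\beta$, so by equation 2.1 the projected mixture has the same rate. We may thus assume that $d<K\le1/\alpha$. All constants in lemmas 5 through 7 can then be chosen to depend only on $\alpha$.

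Fix $W=W_j$, and let $Q$ attain $A(W)$. The polynomial $Q(u/s)$ isolates $0$ in $sW$ and has the form

$$Q(u/s)=1+G_3(u)+R(u),\qquad|R|_1\le s^{-4}A(W),$$

where $G_3$ is a cubic form. Its Hessian vanishes on $sW$. Lemma 7 provides $R'$ of bounded degree such that $1+R'$ isolates $0$ in $sW$ and $|R'|_1\le Cs^{-4}A(W)$. By lemma 5,

$$A(sW)\le C\left(1+s^{-4}A(W)\right).$$

Conversely, if $Q$ attains $A(sW)$, then $Q(su)$ isolates $0$ in $W$, so $A(W)\le s^{3K-1}A(sW)$. Lemma 6 now gives equation 3.1.

*Part i.* The last inequality gives $A(W_j)\le Ca^{-(3K-1)}$ for each $j$. Let $Q$ be the unique polynomial of degree at most $3K-1$ that isolates $0$ in $\{0,1,\dots,K-1\}$. Its derivative has $K$ double zeros and, by Rolle's theorem, $K-2$ more zeros. Hence $Q$ has degree exactly $3K-1$. By uniqueness, $A(W_1)=|Q(\cdot/a)|_1\ge ca^{-(3K-1)}$, and lemma 6 applies.

*Part ii, lower bound.* The three means lie on the parabola $t\mapsto(at,ht^2)$. Let $Q$ have degree at most 8 and isolate $0$ among the means. Then $q(t)=Q(at,ht^2)$ isolates $0$ in $\{-1,0,1\}$. Let $\Lambda(q)$ be the sum of the residues of

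$$\frac{q(t)}{t^3(t^2-1)^3}.$$

For our $q$, only the pole at zero contributes, and $\Lambda(q)=-3$. On the other hand, the linear functional $\Lambda$ annihilates all polynomials of degree at most 7. A monomial $u_1^iu_2^k$ of $Q$ becomes $a^ih^kt^{i+2k}$. When $i+2k\ge8$, the assumption $a^2\le h\le1$ gives $a^ih^k\le h^4$. Therefore $3\le Ch^4|Q|_1$, and lemma 6 gives $\tau\ge ch^{-8}$.

*Part ii, upper bound.* In the coordinates $x=u_1/a$ and $y=u_2/h$, the means are $(0,0)$ and $(\pm1,1)$. Each vertex is isolated from the other two by a fixed polynomial of degree at most 5, namely the cube of its barycentric coordinate times a suitable quadratic.

The cubic $(y-1)(y^2-x^2)$ vanishes with its gradient at all three vertices. Its products with $x^2-y$, $xy-x$, and $y^2-y$ therefore have zero jets there. Their leading forms are

$$x^2y^3-x^4y,\qquad xy^4-x^3y^2,\qquad y^5-x^2y^3.$$

Subtracting multiples of these products, we may assume that the only monomials of degree five in our three polynomials are $x^5$, $x^4y$, and $x^3y^2$. Since $h\le a^{3/2}\le a\le1$, their coefficients in the variables $u_1,u_2$ are at most

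$$C\max(h^{-4},a^{-3}h^{-2})=Ch^{-4}.$$

Moving the origin to another vertex changes this bound only by a constant factor. Lemma 6 gives $\tau\le Ch^{-8}$. ∎

**Proof of Theorem 3.** Consider $P=\frac12P_1+\frac12P_2$, with $P_1=\phi$ and $P_2=N(\epsilon\mu,1-\epsilon^2)$. Here $\mu>0$ is fixed, $0<\epsilon\le\frac12$, and constants may depend on $\mu$.

For $F\in V$, put $\nu=\frac12(F_1P_1+F_2P_2)$, so that $\|\bar F\|^2=\int\nu^2/P$. Let $a_n=\int\mathrm{He}_n\,\nu/n!$. Gaussian integration gives

$$\sum_na_nu^n=\int\exp(ux-u^2/2)\,\nu(x)\,dx=q_1(u)+q_2(u)M(\epsilon u),\tag{5.3}$$

where

$$M(w)=\exp(\mu w-w^2/2)=\sum_nc_nw^n,\qquad c_n=\mathrm{He}_n(\mu)/n!.$$

Here $q_1$ and $q_2$ are quadratics. The $k$th Hermite polynomial of the standardized variable in $F_j$ contributes $\frac12(\sigma_ju)^k$ to $q_j$, where $\sigma_j^2$ is the variance of $P_j$. Thus every pair of quadratics occurs, and $\|F\|$ is comparable to $|q_1|_1+|q_2|_1$, uniformly in $\epsilon$. The Cauchy–Schwarz inequality, the bound $P\ge\phi/2$, and Parseval's identity give

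$$\max_{n\le5}|a_n|\le C\|\bar F\|,\qquad\|\bar F\|^2\le2\int\frac{\nu^2}\phi=2\sum_nn!\,a_n^2<\infty.\tag{5.4}$$

Write $q_2(u)=b_0+b_1\epsilon u+b_2(\epsilon u)^2$. For $n\ge3$,

$$a_n=\epsilon^n(b_0c_n+b_1c_{n-1}+b_2c_{n-2}).\tag{5.5}$$

Direct expansion gives

$$\det\begin{pmatrix}c_3&c_2&c_1\\c_4&c_3&c_2\\c_5&c_4&c_3\end{pmatrix}=\frac{\mu(\mu^8+18\mu^4-135)}{8640},\qquad c_2^2-c_1c_3=\frac{\mu^4+3}{12}.\tag{5.6}$$

The only positive zero of the determinant is $\mu_*$.

Suppose first that $\mu\ne\mu_*$. Equations 5.4 and 5.5 give $|q_2|_1\le C\epsilon^{-5}\|\bar F\|$. The coefficients of degree at most two in equation 5.3 then give the same bound for $|q_1|_1$. Hence $1-r\ge c\epsilon^{10}$.

Suppose now that $\mu=\mu_*$. The matrix in equation 5.6 has a null vector $(b_0,b_1,b_2)$, and $b_0\ne0$ because $c_2^2\ne c_1c_3$. Take $b_0=1$, and choose $q_1$ so that $a_0=a_1=a_2=0$. Then $\|F\|\ge c$, and $a_n=k_n\epsilon^n$, where $k_n$ does not depend on $\epsilon$ and vanishes for $n\le5$. The series in equation 5.4 converges at $\epsilon=\frac12$, so it is $O(\epsilon^{12})$. Hence $1-r=O(\epsilon^{12})$.

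The mixtures $\Theta_\epsilon$ and $s\Theta_\epsilon$ have $\mu=\mu_*/s$ and $\mu=\mu_*$, respectively. This proves the claim about the speeds. For the overlaps, $(P_2-P_1)/\epsilon\to\mu x\phi(x)$, with a bound $C(1+x^2)\exp(C|x|)\phi(x)$. By dominated convergence,

$$e=\frac14-\frac1{16}\int\frac{(P_1-P_2)^2}P=\frac14-\frac{\mu^2\epsilon^2}{16}+o(\epsilon^2).$$

For small $\epsilon$, this is smaller at $\mu_*$ than at $\mu_*/s$. ∎

At $\mu_*$, some direction in parameter space leaves the first five moments unchanged to first order. That two gaussians may require a sixth moment is classical (Pearson, 1894; Hardt & Price, 2015). The proof shows that a dilation can carry a mixture onto this degeneracy.

## 6 Conclusions

When the true components share a covariance, every dilation makes EM locally faster. The speed grows at least quadratically in the dilation factor, with an absolute constant. If the weights are bounded below, the relaxation time falls at least as the eighth power of that factor until it is of order one. Both exponents are sharp, and neither law survives an arbitrarily small difference between the variances.

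These results concern the large-sample rate at the true solution. We have not determined whether the constant 60 in theorem 1 can be replaced by 1, or whether the eighth-power law holds with a constant independent of the weights.

## Appendix

**Proof of Lemma 4.** We use the gaussian isoperimetric inequality (Borell, 1975): if $\Pr(z\in D)=\Phi(-a)$, then $\Pr(\operatorname{dist}(z,D)\le w)\ge\Phi(w-a)$ for all $w\ge0$.

Let $f:\mathbb R^d\to[0,1]$ satisfy $Ef(z)=\Phi(-c)/2$, and define $\tilde f$ by equation 4.1. We first show that

$$\Pr\left(\tilde f(z)\ge\tfrac12\right)\le\Phi(-sc).\tag{A.1}$$

Let $D=\{\tilde f\ge\frac12\}$. Its probability is less than one, because $E\tilde f(z)=Ef(z)<\frac12$. We may assume that it is positive, and write it as $\Phi(-a)$.

The Neyman–Pearson lemma, applied to two gaussians with covariance $\sigma^2I$, gives

$$\tilde f(x)\ge\Phi\left(-\frac{\operatorname{dist}(x,D)}{s\sigma}\right).$$

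Let $\eta$ and $\eta'$ be independent standard normal variables. By isoperimetry, $\operatorname{dist}(z,D)$ is stochastically dominated by $(a-\eta)_+$. Therefore

$$\tfrac12\Phi(-c)=E\tilde f(z)\ge E\,\Phi\left(-\frac{(a-\eta)_+}{s\sigma}\right)=\Pr\left(\eta'\ge0,\ \frac\eta s+\sigma\eta'\ge\frac as\right)\ge\tfrac12\Phi\left(-\frac as\right).$$

The last step holds because $\eta/s+\sigma\eta'$ is standard normal and the conditional probability of the second event increases with $\eta'$. Hence $a\ge sc$, which is equation A.1.

The normal hazard rate is increasing, so $\Phi(-sc)/\Phi(-c)$ decreases for $c\ge0$. Put $\delta=\Phi(-b)/2$ and $\theta=\Phi(-sb)/\delta$. Equation A.1 then gives

$$\Pr\left(\tilde f(z)\ge\tfrac12\right)\le\theta\,Ef(z)\qquad\text{whenever }Ef(z)\le\delta.\tag{A.2}$$

Now let $h_j$ and $e_{ij}$ refer to $\Theta$, and let $D_j=\{\tilde h_j\ge\frac12\}$. Apply equation A.2 to $f=1-h_j(m_j+\cdot)$ and, for $i\ne j$, to $f=h_j(m_i+\cdot)$. Their means are $e_{jj}/\alpha_j$ and $e_{ij}/\alpha_i$, both at most $\bar e(\Theta)\le\delta$. Under the mixture $s\Theta$, we obtain

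$$\Pr(J=j,\ X\notin D_j)\le\theta e_{jj},\qquad\Pr(J=i,\ X\in D_j)\le\theta e_{ij}\quad(i\ne j).$$

The overlap $e_{jj}(s\Theta)$ is the least mean squared error in predicting $1_{\{J=j\}}$ from $X$. Using the predictor $1_{D_j}(X)$ gives

$$e_{jj}(s\Theta)\le2\theta e_{jj}\le2\alpha_j\Phi(-sb).$$

Finally, $2\Phi(-x)\le\exp(-x^2/2)$ for $x\ge0$. ∎

**Proof of Lemma 5.** Let $k$ be the number of points in $W\cap\mathbb B$, and put

$$D(u)=\prod_{w\in W\setminus\mathbb B}\left(1-\frac{u\cdot w}{|w|^2}\right)^3.$$

Let $q$ be the quadratic Taylor polynomial of $1/D$ at $0$. Both $D$ and $q$ have bounded coefficients, because $|w|>1$ in each factor and $D(0)=1$.

List the points of $W\cap\mathbb B$, three times each, as $w^1,\dots,w^{3k}$. For a smooth function $f$ and $w\in\mathbb B$,

$$f(u)=f(w)+\sum_{i=1}^d(u_i-w_i)f_i(u),\qquad f_i(u)=\int_0^1\partial_if(w+t(u-w))\,dt,$$

and $\|f_i\|_{C^{n-1}(\mathbb B)}\le\|f\|_{C^n(\mathbb B)}$. Apply this identity to $f=Gq$ at $w^1$, then to each $f_i$ at $w^2$, and so on.

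After $3k$ steps, $Gq$ is the sum of a polynomial $Q_0$ and a remainder. The polynomial has degree at most $3k-1$ and satisfies $|Q_0|_1\le C\|G\|_{C^{3K}(\mathbb B)}$. For each point of $W\cap\mathbb B$, every term of the remainder contains three linear factors that vanish there. Hence $Q_0$ and $Gq$ have the same jets on $W\cap\mathbb B$.

The polynomial $Q_0D$ has degree at most $3K-1$, isolates $0$ in $W$, and satisfies the required bound. ∎
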